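# The Higher Nishimori Point Is the Exact Gaussian Learning Threshold of the Critical Ising Model on Hierarchical Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the bond energies of an Ising ferromagnet at inverse temperature $\beta$ be measured with Gaussian noise at strength $\Delta$. On the higher Nishimori line $\Delta=\beta$, the Edwards–Anderson (EA) correlator equals the unmeasured spin correlator, and the point $\Delta=\beta=\beta_c$ has been identified with the learning transition of the critical model. The identity proves only that there is no EA order up to this point. We prove that order appears immediately beyond it, on every hierarchical lattice whose cell has terminal distance and terminal cut at least two. The higher Nishimori point is then the unique meeting point of the paramagnetic, spin-glass and ferromagnetic phases. The class includes Migdal–Kadanoff lattices and concatenated surface codes of any patch size, the latter with threshold $\frac12\ln(1+\sqrt2)$. We also show that large-scale frustration sets in exactly at the threshold, and that the transition window shrinks at least as a power of the system size. Gauge symmetry alone does not imply these results: for Potts models with many states on a particular hierarchical lattice, the higher Nishimori point lies strictly below the threshold. The square lattice remains open.

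## I. Introduction

Noisy measurements of the bonds of an Ising model reveal the relative orientation of distant spins only if they are precise enough. At infinite temperature, this threshold is the Nishimori point [1], which also governs the decoding of the toric code [2]. At finite temperature, the same inference problem describes a deformed toric code under weak measurement. Its phase diagram contains a paramagnet, a "spin glass" and a ferromagnet, which are found to meet at a tricritical point [3,4].

Patil, Pütz, Trebst, Zhu and Ludwig [5], and independently Wiese, Das and Nahum [6], discovered an enlarged gauge and replica symmetry for Gaussian measurements on the line $\Delta=\beta$. On this *higher Nishimori line*,

$$
\overline{\langle\sigma_i\sigma_j\rangle_{\vec m}^2}=\langle\sigma_i\sigma_j\rangle_\beta . \tag{1}
$$

They concluded that the tricritical point is $\Delta=\beta=\beta_c$. The argument has since been extended to Potts models [7]. The underlying two-replica structure goes back to Refs. [8,9].

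Weaker measurements carry less information, so Eq. (1) excludes EA order at $\beta_c$ for $\Delta\le\beta_c$. It does not show that anything happens when $\Delta$ passes $\beta_c$. That half of the identification rests on renormalization group (RG) reasoning, an expansion near six dimensions, and simulations [5,6]. Nishimori notes a corresponding gap for a related model with correlated disorder [10].

Here we prove the missing half on hierarchical lattices [11]. Their real-space RG is exact, but it acts on an infinite-dimensional space of frustrated bond distributions. Even on these lattices, duality locates the ordinary Nishimori point only approximately [12].

### Summary of results

**Exact threshold.** Take any hierarchical lattice whose cell has terminal distance and terminal cut at least two. Under Gaussian measurements, its critical Ising model has EA order if and only if $\Delta>\beta_c$. The three phases meet only at $(\beta_c,\beta_c)$ (Theorem 2).

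**Onset of frustration.** In the same setting, the conditional correlation across the system is positive with probability tending to one for every $\Delta<\beta_c$. At $\Delta=\beta_c$, it is negative with probability bounded away from zero. Its second moment jumps on both sides of this point (Theorem 1).

**Symmetry alone is not enough.** For one explicit cell and all large $q$, the critical $q$-state Potts model has no learning transition up to $1.3$ times its higher Nishimori strength (Theorem 3).

Section II sets up the problem. Section III proves two inequalities valid on every finite graph, and Sec. IV applies them to hierarchical lattices. Section V treats the Potts model. Three derivations are placed in appendices. No replica limit is used.

## II. The Setup

### A. Gaussian measurements

Let $G=(V,E)$ be a finite graph with two terminals $A\ne B$. Write $\sigma_e=\sigma_i\sigma_j$ for $e=ij$, and $X=\sigma_A\sigma_B$. The spins have law proportional to $\exp(\beta\sum_e\sigma_e)$. The record consists of the outcomes $m_e=\sigma_e+z_e/\sqrt\Delta$, with independent standard Gaussians $z_e$.

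The posterior is an Ising model with couplings $J_e=\beta+\Delta m_e$. Set $t_e=\tanh J_e$ and $\theta=\tanh\beta$, and define

$$
Z_G(t)=2^{-|V|}\sum_\sigma\prod_e(1+t_e\sigma_e),\qquad
Z_G(t)F_G(t)=2^{-|V|}\sum_\sigma X\prod_e(1+t_e\sigma_e).
$$

These are the usual high-temperature polynomials. They are multilinear with nonnegative coefficients, and $Z_G\ge1$ when all $t_e\ge0$. A scalar argument means that all $t_e$ equal that scalar.

Our main observable is $M=\langle X\rangle_{\vec m}=F_G(t)$. An overbar or $\mathbb E$ denotes the Born average. If $\nu_0$ is the law of $t$ on an isolated bond, the joint law on $G$ is

$$
\mathbb P(\sigma,dt)=\frac{2^{-|V|}}{Z_G(\theta)}\prod_e(1+t_e\sigma_e)\,\nu_0(dt_e). \tag{2}
$$

We couple all measurement strengths $u$ by $J_e(u)=\beta+u\sigma_e+\xi_e(u)$, with independent Brownian motions $\xi_e$. The posterior given the history up to $u$ depends only on $J(u)$. Hence $M(u)$ is a martingale, and averages of convex functions of $M$ increase with $u$.

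Let $c_e=\partial M/\partial J_e$. This is the posterior covariance of $X$ and $\sigma_e$, so $|c_e|\le1$. Itô's formula gives $dM=\sum_ec_e\,(dJ_e-\langle\sigma_e\rangle_{\vec m}\,du)$. The Itô isometry then yields the standard bound (compare Ref. [13])

$$
\int_0^\beta\sum_e\overline{c_e(u)^2}\,du\le1 . \tag{3}
$$

### B. Higher Nishimori laws

Call a law $\nu$ on $[-1,1]$ *higher Nishimori* (HN) if $\nu(dt)=(1+t)\rho(dt)$ for an even probability measure $\rho$. At $\Delta=\beta$, the density of $J$ on an isolated bond is proportional to $e^{-J^2/2\beta}\cosh^2\!J\,(1+\tanh J)$. So $\nu_0$ is HN there.

For an HN bond law, substitute $t_{ij}\to t_{ij}\tau_i\tau_j$ in Eq. (2) and average over the signs $\tau$. This shows that the law of $M$ is again HN, with even part given by

$$
\int f\,d\rho'=\frac1{Z_G(\theta)}\int Z_G(t)^2f(F_G(t))\prod_e\rho(dt_e). \tag{4}
$$

In particular $\overline{M^2}=\overline M$, which is Eq. (1).

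### C. Hierarchical lattices

A *cell* $\Gamma$ is a finite connected graph without self-loops, with $v$ vertices, $k$ edges and terminals $A,B$. We always assume that **no edge joins the terminals and no single edge separates them.**

Let $\Gamma_0$ be one edge. Obtain $\Gamma_{n+1}$ by replacing each edge of $\Gamma$, with a fixed orientation, by a copy of $\Gamma_n$. The copies of $\Gamma_l$ that arise are the *blocks of level $l$*.

In coding language, $\Gamma$ defines a code of distance at least two, and $\Gamma_n$ defines its $n$-fold concatenation. Parallel paths give the Migdal–Kadanoff lattices. A square surface-code patch, with its two rough boundaries as terminals, gives a concatenated surface code.

Write $Z=Z_\Gamma$, $F=F_\Gamma$, and $g(\theta)=F(\theta)$. Let $M_n$ be the terminal correlation of $\Gamma_n$, with law $\nu_n$ and mean $\theta_n$.

In $\Gamma_{n+1}$, let $t_j$ be the terminal correlation of the $j$th block of level $n$, computed from its own record. Summing out the interior spins shows that the cell spins and $(t_1,\dots,t_k)$ have the law (2) on $\Gamma$, with $\nu_n,\theta_n$ in place of $\nu_0,\theta$. Thus $\theta_{n+1}=g(\theta_n)$ and $\nu_{n+1}=\mathcal R\nu_n$, where for $\nu$ of mean $\theta$,

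$$
\int f\,d(\mathcal R\nu)=\frac1{Z(\theta)}\int Z(t)f(F(t))\,\nu^{\otimes k}(dt). \tag{5}
$$

For continuous $f$, the integrand extends continuously by zero where $Z=0$. So $\mathcal R$ is continuous under weak convergence.

Our assumptions give $g(\theta)=O(\theta^2)$ near $0$ and $1-g(\theta)=O((1-\theta)^2)$ near $1$. Hence $g$ has a fixed point $\theta_c=\tanh\beta_c$ in $(0,1)$, which is unique by Lemma 1 below. It follows that $\theta_n\to0$ for $\beta<\beta_c$ and $\theta_n\to1$ for $\beta>\beta_c$. Surface-code patches are self-dual, so for them Kramers–Wannier duality gives $\beta_c=\frac12\ln(1+\sqrt2)$.

We define the phases as follows:

| Phase | Behavior as $n\to\infty$ |
|---|---|
| Paramagnet | $\overline{M_n^2}\to0$ |
| Spin glass | $\overline{M_n}\to0$ and $\overline{M_n^2}\to1$ |
| Ferromagnet | $\overline{M_n}\to1$ |

## III. Domain Walls and Gauge Symmetry on an Arbitrary Graph

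At $\Delta=\beta$, the posterior coupling of a bond with $\sigma_e=-1$ is centered noise. Reversing that noise along a domain wall is a gauge transformation that changes the sign of $M$. We use this to bound the negative part $M_-=\max(-M,0)$ at weaker measurement strengths.

**Proposition 1.** *Let $\mathcal W(\sigma)$ be a set of edges with $\sigma_e=-1$. Suppose that, whenever $X=-1$, it contains the edge boundary of some vertex set that includes $A$ but not $B$. Let $\pi_e=\mathbb P(e\in\mathcal W\mid J(\beta))$. Then for $0\le\Delta<\beta$ and $\varepsilon>0$,*

$$
\Big(\overline{M(\Delta)_-^2}\Big)^2\le4\beta\Big(\frac{\varepsilon}{\beta-\Delta}+\sum_e\overline{\pi_e\mathbf 1\{\pi_e>\varepsilon\}}\Big). \tag{6}
$$

*Proof.* Fix $u\le\beta$, and put $a(u)=\overline{M(u)_-^2}$. The martingale property gives

$$
\mathbb E\big[M(u)_-M(\beta)\mathbf 1_{X=-1}\big]
=\tfrac12\mathbb E\big[M(u)_-\big(M(\beta)-M(\beta)^2\big)\big]\le-\tfrac12a(u).
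$$

For each $\sigma$ with $X=-1$, choose a cut in $\mathcal W(\sigma)$ as in the hypothesis. Condition on $\sigma$ and on the Brownian motions off the cut.

On the cut, $J_e(\beta)=\xi_e(\beta)$. Reflecting these Brownian motions preserves their law and reverses $M(\beta)$, so $M(\beta)$ has conditional mean zero. By the Gaussian Poincaré inequality, the conditional variance of $M(u)_-$ is at most $u$ times the conditional mean of $\sum_{e\in\mathcal W}c_e(u)^2$.

Since $|M(\beta)|\le1$, the Cauchy–Schwarz inequality now gives

$$
a(u)^2\le4\beta\sum_e\mathbb E\big[c_e(u)^2\mathbf 1_{e\in\mathcal W}\big]=4\beta\sum_e\overline{c_e(u)^2\pi_e}.
$$

Split the sum according to whether $\pi_e\le\varepsilon$, and average over $u\in[\Delta,\beta]$. The function $a$ is nondecreasing and $|c_e|\le1$, so Eq. (3) gives Eq. (6). ∎

Thus frustration can survive below the line only if the record pins the domain wall to particular edges.

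The next inequality turns positivity below the line into learning above it. It applies Nishimori's gauge transformation [1], in the same spirit as the two-temperature identity of Ref. [10].

**Proposition 2.** *For every $\Delta>0$,*

$$
1-\overline{|M(\Delta)|}\le2\,\mathbb P\big(M(\beta^2/\Delta)\le0\big). \tag{7}
$$

*Proof.* Guess $X$ by the sign of the terminal correlation computed with the couplings $(\beta/\Delta)J_e$. With $\Delta'=\beta^2/\Delta$,

$$
(\beta/\Delta)J_e\sigma_e=\beta+\Delta'\sigma_e+\sqrt{\Delta'}\,z_e\sigma_e .
$$

The right side has the law of the posterior couplings at strength $\Delta'$. By gauge covariance, the computed correlation is $X$ times a copy of $M(\Delta')$. The guess is therefore correct whenever that copy is positive. Finally, every $\pm1$-valued guess $\hat X$ satisfies $\mathbb E[X\hat X]\le\overline{|M(\Delta)|}$. ∎

## IV. Exact Results on Hierarchical Lattices

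**Theorem 1.** *Fix a cell as in Sec. II C, use Gaussian measurements, and let $\beta=\beta_c$. There are constants $c,s_*>0$, depending only on the cell, with the following properties.*

*(a) If $0\le\Delta_n\le\beta_c-e^{-cn}$ for large $n$, then*

$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(M_n(\Delta_n)\le\eta\big)=0,\qquad
\limsup_{n\to\infty}\overline{M_n(\Delta_n)^2}\le\theta_c(1-s_*/\theta_c)^{1/3}.
$$

*(b) If $\Delta=\beta_c$, then for every $n$,*

$$
\overline{M_n^2}=\theta_c,\qquad\overline{M_n^4}\le\theta_c-s_*,\qquad\mathbb P(M_n<0)\ge s_*/4 .
$$

*(c) If $\Delta_n\ge\beta_c+e^{-cn}$ for large $n$, then $\overline{M_n(\Delta_n)^2}\to1$.*

For bulk correlations, let $q_n$ be the average of $\overline{\langle\sigma_x\sigma_y\rangle^2_{\vec m}}$ when $x$ and $y$ are random endpoints of two independent uniform edges of $\Gamma_n$.

**Theorem 2.** *For every cell as in Sec. II C, under Gaussian measurements:*

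*(a) At $\beta=\beta_c$, one has $q_n\to0$ if $\Delta\le\beta_c$, and $\inf_{n,x,y}\overline{\langle\sigma_x\sigma_y\rangle^2_{\vec m}}>0$ if $\Delta>\beta_c$.*

*(b) Every point $(\beta_c,\Delta)$ with $\Delta>\beta_c$ has an open neighborhood in which $1-\overline{M_n^2}$ tends to zero doubly exponentially in $n$.*

*(c) The only point in the closures of all three phases is $(\beta_c,\beta_c)$.*

### A. Instability of the Fortuin–Kasteleyn fixed point

Let $\theta\in(0,1)$ be any fixed point of $g$. The HN law $(1-\theta)\delta_0+\theta\delta_1$ is then a fixed point of $\mathcal R$. It corresponds to the Fortuin–Kasteleyn (FK) measure on $\omega\in\{0,1\}^k$,

$$
\phi(\omega)=\theta^{|\omega|}(1-\theta)^{k-|\omega|}Z(\omega)/Z(\theta),
$$

where $Z(\omega)$ is $2$ to the number of independent open cycles.

We use three standard FK facts [14]: connection probabilities equal spin correlations, the domain Markov property holds, and increasing events are positively correlated (FKG).

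We also use the Simon–Lieb inequality [15] in the form given in Ref. [16]. For a vertex set $U$ containing $A$ but not $B$,

$$
\langle\sigma_A\sigma_B\rangle\le\theta\sum_{xy\in E:\,x\in U,\,y\notin U}\langle\sigma_A\sigma_x\rangle_U\,\langle\sigma_y\sigma_B\rangle . \tag{8}
$$

Here $\langle\cdot\rangle_U$ is the Ising average on the graph induced by $U$.

Given $\omega\sim\phi$, delete each closed edge independently with probability $z$. Let $\psi(z)$ be the probability that the deleted edges separate $A$ from $B$. Then $\psi(0)=0$ and $\psi(1)=1-\theta$.

**Lemma 1.** *One has $\psi(z)<(1-\theta)z$ for $0<z<1$, and $\lambda:=\psi'(1)/(1-\theta)>1$. The fixed point $\theta$ is unique in $(0,1)$.*

*Proof.* We use the conditioning argument of Duminil-Copin and Tassion [16]. By Russo's formula, $z\psi'(z)$ is the expected number of deleted edges whose restoration would reconnect separated terminals.

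Condition on the component of $B$ after deletion being $U^c$, with $A\in U$. All boundary edges of $U$ are then closed, so inside $U$ the configuration has the FK law of the induced graph. Restoring a boundary edge $xy$ reconnects the terminals whenever $A\leftrightarrow x$ inside $U$.

The conditional expected number is therefore at least $\sum_{xy}\langle\sigma_A\sigma_x\rangle_U$. This sum is at least $1$, by Eq. (8) and $\langle\sigma_A\sigma_B\rangle=\theta$.

Take $U^c$ to be a shortest terminal path with $A$ removed, which has positive probability. The sum in Eq. (8) then contains a term with $x=A$ and $y\ne B$, so the last bound is strict. Hence $z\psi'(z)>\psi(z)$ on $(0,1]$. This proves the first two claims.

For uniqueness, call an edge $j$ *pivotal* if its state decides whether $A\leftrightarrow B$. Put $w_j(\omega)=Z(\omega\setminus j)\mathbf 1\{j\text{ pivotal}\}$. Russo's formula at $z=1$ reads

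$$
\lambda=\frac1{Z(\theta)}\sum_j\mathbb E_{\mathrm{Bernoulli}(\theta)}[w_j]. \tag{9}
$$

For $j=xy$, work in the FK model with $j$ removed. Let $p$, $\mu$ and $\chi$ be the probabilities of pivotality, of $A\leftrightarrow B$ and of $x\leftrightarrow y$. The $j$th term in Eq. (9) is $p/(1+\theta\chi)$.

Also $F=(\mu+t_jN)/(1+t_j\chi)$, where $N=p+\mathbb P(A\leftrightarrow B,\ x\leftrightarrow y)$. The event "$A\leftrightarrow B$ or $j$ is pivotal" is increasing, so FKG gives $N\ge p+(\mu+p)\chi$. Hence

$$
\partial_jF(\theta)\ge\frac{p(1+\chi)}{(1+\theta\chi)^2}\ge\frac p{1+\theta\chi}.
$$

Thus $g'\ge\lambda>1$ at every interior fixed point, and there can be only one. ∎

### B. Frustration and domain walls at the higher Nishimori point

In this subsection, $\Delta=\beta=\beta_c$ and $\theta=\theta_c$. Define

$$
S(\nu)=\int t^2(1-t^2)\,\nu(dt).
$$

Among HN laws of mean $\theta$, this vanishes only at the FK law. Appendix A shows that $\lambda>1$ keeps the flow away from that law.

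**Lemma 2.** *There is $s_*>0$ such that $S(\nu_n)\ge s_*$ for every $n$.*

For an HN law, $\nu(t<0)=\frac12\int_{t\ne0}(1-|t|)\,d\rho\ge S(\nu)/4$. Together with Eq. (1), Lemma 2 therefore proves Theorem 1(b).

Now let $\mathcal W$ consist of the edges $e$ such that every block containing $e$, including $e$ itself, has opposite terminal spins.

This set satisfies the hypothesis of Proposition 1, by induction on $n$. Indeed, split the cell vertices according to their spins. Put each block with equal terminal spins entirely on the corresponding side, and cut the other blocks inductively.

Appendix B shows that the record does not pin these walls.

**Lemma 3.** *There are $N,C<\infty$ and $c_1>0$ such that $\sum_{e\in\Gamma_n}\overline{\pi_e^{N+1}}\le Ce^{-c_1n}$ for every $n$.*

### C. Positivity below the higher Nishimori point

Put $c_2=c_1/(N+1)$, and take $\varepsilon=e^{-c_2n}$ in Eq. (6). Lemma 3 gives

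$$
\Big(\overline{M_n(\Delta)_-^2}\Big)^2\le\frac{C'e^{-c_2n}}{\beta_c-\Delta},\qquad\Delta<\beta_c. \tag{10}
$$

We prove the conclusions of Theorem 1(a) whenever $e^{c_2n}(\beta_c-\Delta_n)\to\infty$. We then set $c=c_2/2$.

Let $\nu^{(0)}$ be a subsequential limit of the laws of $M_n(\Delta_n)$. By diagonal extraction, we may assume that the law of $M_{n-l}(\Delta_n)$ converges to some $\nu^{(l)}$ for every fixed $l$. Continuity gives $\mathcal R\nu^{(l+1)}=\nu^{(l)}$.

Each $\nu^{(l)}$ has mean $\theta$. It is supported on $[0,1]$ by Eq. (10). Its fourth moment is at most $\theta-s_*$, by Lemma 2 and monotonicity in $\Delta$. Hölder's inequality then gives

$$
\int t^2\,d\nu^{(l)}\le\theta^{2/3}(\theta-s_*)^{1/3},\qquad
\nu^{(l)}(t>0)\ge\theta^{4/3}(\theta-s_*)^{-1/3}>\theta .
$$

The first inequality is the claimed moment bound. By the second, $z_l:=\nu^{(l)}(\{0\})/(1-\theta)$ is at most some $z_*<1$, uniformly in $l$.

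It remains to exclude an atom at zero. For nonnegative $t$, one has $F(t)=0$ exactly when the edges with $t_j=0$ separate the terminals.

Apply Eq. (5) to $\nu^{(l+1)}$ and condition on this set of edges. By multilinearity of $Z$, we may replace each positive $t_j$ by a Bernoulli variable with the same conditional mean. The result is an FK configuration in which each closed edge belongs to the zero set independently with probability $z_{l+1}$. Hence

$$
z_l=\psi(z_{l+1})/(1-\theta).
$$

This map is continuous and increasing. By Lemma 1, it lies strictly below the identity on $(0,1)$, so its iterates starting from $z_*$ tend to zero. Therefore $z_0=0$.

Every limit law is thus carried by $(0,1]$, which proves Theorem 1(a).

### D. Order above the higher Nishimori point

If $\Delta_n\ge\beta_c+e^{-cn}$, then $\Delta_n'=\beta_c^2/\Delta_n$ satisfies $e^{c_2n}(\beta_c-\Delta_n')\to\infty$. The preceding subsection and Proposition 2 give $\overline{|M_n(\Delta_n)|}\to1$. This proves Theorem 1(c).

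For general $(\beta,\Delta)$, put $\mathcal B_n=\overline{\sqrt{1-M_n^2}}$. Split $Z=Z_++Z_-$ according to the value of $X$, so that $Z\sqrt{1-F^2}=2\sqrt{Z_+Z_-}$. Expand $Z_+Z_-$ over pairs of spin configurations, and bound the square root of the sum by the sum of the square roots.

Two configurations with opposite $X$ have different bond variables on a terminal cut, hence on at least two edges. Each such edge contributes $\sqrt{1-t_j^2}$, and every other edge contributes at most $2$. Since $Z(\theta_n)\ge1$, Eq. (5) gives

$$
\mathcal B_{n+1}\le2^{v+k}\mathcal B_n^2 . \tag{11}
$$

At $(\beta_c,\Delta)$ with $\Delta>\beta_c$, Theorem 1(c) gives $2^{v+k}\mathcal B_{n_0}<1/2$ for some $n_0$. This inequality persists in an open neighborhood, because $\mathcal B_{n_0}$ is continuous in the parameters. There, Eq. (11) gives $\mathcal B_{n_0+l}\le2^{-2^l}$, which proves Theorem 2(b).

The domain-wall entropy of Ref. [3], identified there with the coherent information, is at most $\mathcal B_n$. It therefore vanishes just as quickly.

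For Theorem 2(c), a point in the closures of all three phases must have $\beta=\beta_c$. By Eq. (1) and monotonicity, the region $\Delta\le\beta<\beta_c$ is paramagnetic. There are three cases:

- If $\Delta<\beta_c$, all nearby points with $\beta<\beta_c$ are paramagnetic, so there is no spin glass nearby.
- If $\Delta>\beta_c$, all nearby points with $\beta<\beta_c$ are in the spin glass by part (b), so there is no paramagnet nearby.
- The point $\Delta=\beta_c$ is a limit of both cases and also borders the ferromagnet.

Appendix C derives the bulk statement, Theorem 2(a).

## V. A Potts Model Whose Threshold Is Not the Higher Nishimori Point

Take spins in $\mathbb Z_q$, bond variables $\sigma_e=\sigma_j-\sigma_i$, and a prior proportional to $\exp(\beta\sum_e\delta_{\sigma_e,0})$. Observe

$$
\Delta\,\delta_{\sigma_e,x}+\sqrt\Delta\,z_{e,x},\qquad x\in\mathbb Z_q,
$$

with independent standard Gaussians. The higher Nishimori line is again $\Delta=\beta$ [7]. Our parameters are $q$ times those of that reference.

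Let $p$ be the posterior law of $X=\sigma_B-\sigma_A$. The analog of $\overline{M_n^2}$ is

$$
Q_n=\frac{q\,\overline{\sum_xp(x)^2}-1}{q-1},
$$

and learning $X$ means $Q_n\to1$.

Let the cell consist of two parallel paths of six edges. With $\theta=(e^\beta-1)/(e^\beta-1+q)$ and $u=\theta^6$, the unmeasured recursion is

$$
\theta'=\frac{2u+(q-2)u^2}{1+(q-1)u^2}.
$$

The paramagnet ends at the smallest positive fixed point $\theta_c$. We have $\theta'\le2\theta^6+q\theta^{12}$, and $\theta'/\theta\to a^{11}$ at $\theta=aq^{-1/11}$ as $q\to\infty$. Hence $\theta_c\sim q^{-1/11}$ and $\beta_c\sim\frac{10}{11}\ln q$.

**Theorem 3.** *For this cell and all sufficiently large $q$, if $\beta=\beta_c$ and $\Delta\le1.3\beta_c$, then $\limsup_nQ_n\le\theta_c<1$.*

*Proof.* Additional information increases $Q_n$, so it suffices to take $\Delta=1.2\ln q$.

*One path is nearly uninformative.* On an isolated path the bonds are independent. For one bond, put $w_x=e^{\sqrt\Delta z_x-\Delta/2}$ and $\tilde w_x=w_x\mathbf 1\{w_x\le q^{0.65}\}$. Then $\mathbb Ew_x=1$, $\mathbb E\tilde w_x\to1$ and $\mathbb E\tilde w_x^2\le q^{0.65}$.

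With probability tending to one, $\sigma_e\ne0$. The posterior weights are then the $w_x$, except at $x=0$ and $x=\sigma_e$, where they are at most $q^{0.6+o(1)}$. Their sum is $(1+o(1))q$. So the bond posterior is at least $(1-o(1))\tilde w_x/q$, with probability tending to one.

Each nonconstant Fourier coefficient of $\tilde w/q$ has mean square at most $q^{-0.35}$, and the constant coefficient tends to $1$ in probability. For the convolution of six independent copies, the expected sum of the moduli of the nonconstant coefficients is at most $q^{1-1.05}$. The path posterior $p$ therefore satisfies $q\,\overline{\min p}\to1$.

*Additional information closes the recursion.* For each six-edge path, let a helper reveal its terminal difference $X$ with probability $1-\min p/p(X)$. If the helper is silent, the posterior becomes uniform.

Say that a posterior has *type* $(u,\varepsilon)$ if it is $\delta_0$ with probability $u$, a uniformly located point mass with probability $\varepsilon$, and uniform otherwise. The helped path has this type, with $\varepsilon=1-u-q\,\overline{\min p}\to0$.

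In series, posteriors convolve. Six copies of type $(\theta,\varepsilon)$ give type $(\theta^6,(\theta+\varepsilon)^6-\theta^6)$.

In parallel, posteriors multiply, with Born weight $q\sum_xp_1(x)p_2(x)$. Two copies of type $(u,\varepsilon)$ give type $(\theta',\varepsilon')$, where

$$
\varepsilon'=\frac{2\varepsilon(1-u)-\varepsilon^2}{1+(q-1)u^2}\le2\varepsilon .
$$

At criticality, the helped lattice thus has type $(\theta_c,\varepsilon_n)$, with $\varepsilon_{n+1}\le12(\theta_c+\varepsilon_n)^5\varepsilon_n$. For large $q$ we have $\theta_c+\varepsilon_1\le1/2$, so $\varepsilon_n\to0$. Finally, $Q_n\le\theta_c+\varepsilon_n$. ∎

## VI. Discussion and Outlook

On the hierarchical lattices considered here, the Gaussian learning threshold of the critical Ising model depends on the cell only through $\beta_c$. This confirms, in that setting, the location proposed in Refs. [5,6].

Besides gauge symmetry, the proof needs the instability of the FK fixed point, which the Simon–Lieb inequality guarantees for Ising spins. In the Potts example that fixed point is attractive, and the threshold moves. Theorem 3 does not contradict the predictions for the square lattice with $2<q\le4$ [5,7].

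We have not proved the square-lattice statement. Propositions 1 and 2 hold there, but Sec. IV relies on the exact recursion (5). We also do not prove convergence to a unique higher Nishimori fixed point, or the emergence of its symmetry under binary measurements.

## Appendix A: The Flow Stays Away from the FK Fixed Point

We prove Lemma 2. Let $\nu=(1+t)\rho$ be HN with mean $\theta=\theta_c$. Under $\rho^{\otimes k}$, the variables $y_j=t_j^2$ are independent with mean $\theta$. The variables $d_j=y_j(1-y_j)$ have mean $S(\nu)$.

By Eq. (4),

$$
S(\mathcal R\nu)=\mathbb E\,\Phi(y)/Z(\theta),
$$

where $\Phi(y)$ is the average of $Z^2F^2(1-F^2)$ over the $2^k$ choices $t_j=\pm\sqrt{y_j}$. This function is nonnegative and continuous on $[0,1]^k$.

Round $y$ to a nearest corner $\omega$, so that $|y_j-\omega_j|\le2d_j$. We claim that for every $\varepsilon>0$ there is $\eta>0$ such that

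$$
\Phi(y)\ge\sum_jw_j(\omega)\,d_j\,\mathbf 1\{d_i\le\eta\text{ for all }i\ne j\}-\varepsilon\sum_jd_j . \tag{A1}
$$

*On an edge of the cube.* Suppose that $y_i=\omega_i$ for all $i\ne j$, and that $j$ is pivotal. Then $j$ lies on no cycle of $\omega\cup\{j\}$. A fraction $1/w_j$ of the sign choices leave every open cycle unfrustrated. For these, $Z=w_j$ and $F^2=y_j$. For all others, $Z=0$. Hence $\Phi=w_jd_j$.

*Near a corner.* Keep only the sign choices for which $\omega$ is unfrustrated, and call their contribution $\Phi_\omega\le\Phi$. For these choices, $Z$ is bounded away from zero near the corner. Their total is analytic in $t$ and even in the variable of each closed edge. It is therefore analytic in $y$.

The function $\Phi_\omega$ vanishes at $\omega$. Along the $j$th edge of the cube it is at least $w_jd_j$: this was just shown for pivotal $j$, and otherwise $w_j=0$. Taylor's theorem gives $\Phi\ge\sum_jw_jd_j-C\sum_jd_j^2$. So Eq. (A1) holds when all $d_j$ are at most some $\eta_1>0$.

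*Elsewhere.* Suppose that $d_j>\eta_1$, and take $\eta<\eta_1$. Only the $j$th indicator can be nonzero. When it is, all other coordinates are within $2\eta$ of $\omega$. For small $\eta$, uniform continuity gives $\Phi\ge w_jd_j-\varepsilon\eta_1$. This completes the proof of Eq. (A1).

As $S(\nu)\to0$, the law of $y_j$ tends to Bernoulli$(\theta)$. The factor multiplying $d_j$ in Eq. (A1) is independent of $y_j$. Equations (9) and (A1) therefore give

$$
\liminf_{S(\nu)\downarrow0}\frac{S(\mathcal R\nu)}{S(\nu)}\ge\lambda>1 .
$$

So there is $s_0>0$ such that $S(\mathcal R\nu)\ge S(\nu)$ whenever $S(\nu)\le s_0$.

If $S(\nu)>0$, then with positive probability all $t_j$ lie in $(0,1)$, and hence $F\in(0,1)$. Thus $S(\mathcal R\nu)>0$. The HN laws of mean $\theta$ with $S\ge s_0$ form a compact set, on which $S(\mathcal R\nu)\ge s_1$ for some $s_1>0$.

By induction, $S(\nu_n)\ge\min\{S(\nu_0),s_1\}>0$. ∎

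## Appendix B: The Record Does Not Pin the Domain Wall

We prove Lemma 3, with $\Delta=\beta=\beta_c$ and $\theta=\theta_c$.

### 1. The chain of blocks containing an edge

Fix an edge $e$ and its nested blocks $e=b_0\subset\dots\subset b_n$. Let $x_l$ be the product of the terminal spins of $b_l$. Let $j_l$ be the position of $b_{l-1}$ in $b_l$. Let $t^{(l)}$ collect the correlations of the other $k-1$ sub-blocks of $b_l$, which we call its *siblings*.

Iterating Eq. (2), the joint law of these variables and $t_e$ is

$$
\frac{1+x_0t_e}2\,\nu_0(dt_e)\prod_{l=1}^nK_{j_l}(x_l,x_{l-1};t^{(l)})\,\nu_{l-1}^{\otimes(k-1)}(dt^{(l)}), \tag{B1}
$$

where

$$
K_j(x',x;t)=\frac{2^{1-v}}{Z(\theta)}\sum_{\sigma:\,X=x',\,\sigma_j=x}\ \prod_{i\ne j}(1+t_i\sigma_i)\le2^k .
$$

Given the record, the chain $(x_l)$ has the weights in Eq. (B1). The probability of the all-minus chain is $\pi_e$.

Define the *mass* of a condition on $(j,t)$ as the integral of $K_j(-,-;t)$ over that condition, summed over $j$. Each level has total mass at most $\Lambda=k2^k$. When we sum over $e$ on the event $e\in\mathcal W$, the masses of different levels multiply.

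For $\eta\ge0$, call a level

- *locked* if the terminals are connected using $j$ and the siblings with $t_i\ge1-\eta$;
- *bad* if some sibling has $t_i\le-1+\eta$;
- *free* if it is neither.

An HN law gives $[-1,-1+\eta]$ probability at most $\eta$, so the bad mass is at most $k\Lambda\eta$. Write $\ell_\eta(\nu)$ for the locked mass when the siblings have law $\nu$.

### 2. Long sequences of locked levels have small mass

For an HN law of mean $\theta$, define

$$
V(\nu)=\int(1-t^2)\operatorname{artanh}^2t\;d\rho=\int(1-t)\operatorname{artanh}^2t\;d\nu ,
$$

with the integrands set to zero at $t=\pm1$. This functional is continuous, and it is positive when $S(\nu)>0$. We claim that

$$
V(\mathcal R\nu)>\ell_0(\nu)V(\nu)\qquad\text{if }S(\nu)>0. \tag{B2}
$$

Consider one cell with bond law $\nu$, on the event $X=-1$. Edges with $t_i=1$ join equal spins, so the clusters of $A$ and $B$ formed by such edges are distinct.

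Let $P$ be the set of edges joining these two clusters. These are exactly the positions locked at $\eta=0$, and each has $\sigma_j=-1$. Hence

$$
\mathbb E\big[|P|\mathbf 1_{X=-1}\big]=\tfrac12(1-\theta)\,\ell_0(\nu).
$$

The edges of $P$ act in parallel between the terminals. Therefore

$$
\operatorname{artanh}F=\sum_{j\in P}\operatorname{artanh}t_j+h,
$$

where $h$ is the value of $\operatorname{artanh}F$ with those edges removed.

Given $P$ and the other bond variables, the $t_j$ with $j\in P$ are independent, with the even law $(1-t)\nu/(1-\theta)$. The cross terms in the square thus vanish, and

$$
V(\mathcal R\nu)=2\,\mathbb E\big[\operatorname{artanh}^2F\;\mathbf 1_{X=-1}\big]=\ell_0(\nu)V(\nu)+2\,\mathbb E\big[h^2\mathbf 1_{X=-1}\big].
$$

When all $t_i\in(0,1)$, the set $P$ is empty and $h>0$. This proves Eq. (B2).

The locked condition is closed, so $\ell_\eta$ is upper semicontinuous in $\nu$. It decreases to $\ell_0$ as $\eta\downarrow0$. By compactness of the HN laws of mean $\theta$ with $S\ge s_*$, there are $\eta_0>0$ and $\kappa<1$ such that

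$$
\ell_\eta(\nu_l)\le\kappa\,V(\nu_{l+1})/V(\nu_l)\qquad\text{for all }l\text{ and all }\eta\le\eta_0 .
$$

The ratios telescope, and $V(\nu_l)$ is bounded away from zero and infinity. So $r$ consecutive locked levels have mass at most $C_0\kappa^r$, with $C_0\ge1$ independent of $\eta$.

### 3. Free levels let the wall move

Fix $\eta\in(0,1)$. At a level that is not bad, the all-plus cell configuration bounds $K_j(+,+)$ below by a positive constant.

At a free level, flip the cluster of $A$ formed by $j$ and the siblings with $t_i\ge1-\eta$. This reverses $X$ and preserves $\sigma_j$. It changes only factors with $|t_i|<1-\eta$, so $K_j(-x',x)\ge(\eta/2)^kK_j(x',x)$.

Hence there is $a=a(\eta)\in(0,1)$ such that $K_j(+,+)\ge aK_j(-,-)$ at levels that are not bad. At free levels, both $K_j(+,-)$ and $K_j(-,+)$ are also at least $aK_j(-,-)$.

Divide the levels into consecutive runs of length $r$. Call a run *loose* if it has no bad level and has two free levels $l<l'$. Changing $x_l,\dots,x_{l'-1}$ to plus multiplies the all-minus weight by at least $a^r$. These changes can be made independently in different runs, so

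$$
\pi_e\le(1+a^r)^{-\#\{\text{loose runs}\}} .
$$

A run that is not loose either has a bad level or is locked at all but at most one level. Its mass is therefore at most

$$
rk\Lambda^r\eta+r\Lambda C_0^2\kappa^{r-1}.
$$

Choose $r$, and then $\eta\le\eta_0$, so that this is at most $1/2$. Choose $N$ so that $\Lambda^r(1+a^r)^{-N}\le1/4$. Then

$$
\sum_e\overline{\pi_e^{N+1}}=\sum_e\mathbb E\big[\mathbf 1_{e\in\mathcal W}\,\pi_e^N\big]\le\Lambda^r(3/4)^{\lfloor n/r\rfloor}.\qquad∎
$$

## Appendix C: Bulk Edwards–Anderson Correlations

We prove Theorem 2(a), with $\beta=\beta_c$.

**No order for $\Delta\le\beta_c$.** By Eq. (1) and monotonicity, it suffices to bound the unmeasured correlation.

In $\Gamma_2$, the conditional mean of any spin given the terminal spins has the form $\alpha\sigma_A+\alpha'\sigma_B$. One has $|\alpha|+|\alpha'|\le1$, and this sum is at most some $\gamma<1$ for nonterminal vertices. The terminal distance in $\Gamma_2$ is at least four, so some edge $e_*$ touches neither terminal.

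For a uniform edge of $\Gamma_n$, each successive pair of levels selects an independent uniform edge of $\Gamma_2$. Let $H$ count the selections of $e_*$ in the lowest $\lfloor n/4\rfloor$ pairs. Then $H\to\infty$ in probability.

At criticality every block acts as a single critical bond. Iterating the conditional means therefore bounds the mean of an endpoint spin $\sigma_x$, given the terminals of its block of level $2\lfloor n/4\rfloor$, by $\gamma^H$ in absolute value. A second uniform edge lies outside this block with probability tending to one. Hence $q_n\to0$.

**Order for $\Delta>\beta_c$.** Choose $\Delta_1\in(\beta_c,\Delta)$. For each block, guess the product of its terminal spins from its own record at strength $\Delta_1$.

For an isolated block of level $l$, the optimal guess errs with probability at most $\mathcal B_l/2$, and each value of the product has probability at least $(1-\theta_c)/2$. Given that product, the block's record has the same law inside $\Gamma_n$. The error probability there is thus at most $\mathcal B_l/(1-\theta_c)$.

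Terminals of nested blocks of levels $l$ and $l+1$ are joined by a chain of at most $k$ blocks of level $l$. By Sec. IV D, we can choose $l_0$ with

$$
\frac k{1-\theta_c}\sum_{l\ge l_0}\mathcal B_l\le\frac18 .
$$

Multiplying guesses then gives the relative spin of any two terminals of level-$l_0$ blocks with error probability at most $1/4$.

Join arbitrary vertices $x$ and $y$ to such terminals by paths of at most $k^{l_0}$ edges each. Along these paths, use the signs of $J_e(\Delta)-J_e(\Delta_1)$. They equal $\sigma_e$ times independent signs of some mean $a_0>0$, independent of the spins and of the earlier record.

The resulting guess has correlation at least $a_0^{2k^{l_0}}/2$ with $\sigma_x\sigma_y$. For $n<l_0$, a single path from $x$ to $y$ gives the same bound. By the Cauchy–Schwarz inequality,

$$
\overline{\langle\sigma_x\sigma_y\rangle^2_{\vec m}}\ge\tfrac14a_0^{4k^{l_0}}
$$

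for all $n,x,y$. ∎
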